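# Predicting the Winner of Non-Progressive Competition on Directed Networks Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a non-progressive model of influence propagation, a user may adopt a product, drop it, and adopt it again. Spread is usually estimated by simulation, at a cost proportional to the time horizon. We ask whether this cost can be avoided when two products compete in the continuous-time model of Lou, Bhagat, Lakshmanan and Vaswani. The resulting process is the two-type contact process. Fix any two products whose ratios of activation rate to deactivation rate are different and below one. We prove that deciding which product is more likely to outlive the other is PSPACE-complete on unweighted directed networks. When the horizon is written in binary, it is PSPACE-hard to approximate the spread of the stronger product on $n$ nodes within a factor $2^{n^{1-\varepsilon}}$, or to choose one seed for it within a factor $n^{1-\varepsilon}$ of the optimum. For identical products the objective is monotone and submodular. Even then, on directed networks with weights and horizon written in binary, spread estimation and seed selection are NP-hard within factors $n^{1-\varepsilon}$ and $n^{1/2-\varepsilon}$.

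## 1 Introduction

Influence maximization asks for a small set of seed users whose adoption of a product causes the most adoption in a social network [12]. In *progressive* models an adoption is final. In *non-progressive* models users switch between active and inactive states indefinitely, as they do with apps, subscriptions and many infections.

Lou et al. [15] proposed a continuous-time non-progressive model, CNP, in which an active node activates its neighbors and deactivates itself after exponential delays. They defined the spread as the expected total time that nodes are active before a horizon $T$. They proved it monotone and submodular, and identified its estimation as the main bottleneck. They closed by proposing the study of such models under competition. That is our subject.

The first question is whether the dependence on $T$ is necessary. Simulation takes time proportional to $T$, as does the reduction of Kempe et al. [12], which copies the graph once per time step. But a non-progressive process can run for a time exponential in the size of the network, and which competitor remains may be settled only on that scale. Can the outcome be predicted in time polynomial in the network size and $\log T$?

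There are reasons to hope so. In the mean-field approximation on a connected undirected network, the winner is found by comparing one number for each product [17]. The exact process also looks too weak to compute. It has no clock, its events are independent and random, and it is monotone when "inactive" is placed between the two products. By Harris's theorem [9], increasing events are then positively correlated at all times. This obstructs the usual encoding of a changing bit by two nodes of which exactly one is on.

We show that the process can nevertheless evaluate quantified Boolean formulas, even when all users and all ties are alike. Call the ratio of a product's activation rate to its deactivation rate its *strength*. Our contributions are as follows.

- For any two fixed products with different strengths below one, we prove that predicting the winner is PSPACE-complete on unweighted directed networks. With $T$ in binary, approximating the stronger product's spread within $2^{n^{1-\varepsilon}}$ is PSPACE-hard (Section 5). Any two different strengths are covered if all edges may carry one common weight.
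- In the same setting, choosing a single seed for the stronger product within $n^{1-\varepsilon}$ of the optimum is PSPACE-hard (Section 6.1).
- For every pair of products, including identical ones, spread estimation and seed selection are NP-hard within $n^{1-\varepsilon}$ and $n^{1/2-\varepsilon}$ on directed networks with weights and horizon in binary (Section 6.2).

In our construction the weaker product runs independent random switches, on a separate time scale for each quantifier. The stronger product travels through gates that these switches block. The difference in strength matters because a long path filters out the weaker product. The two switches of a variable are sometimes open together, as they must be. We make this so rare that it never happens at a moment when the stronger product could exploit it.

Section 2 reviews related work, Section 3 defines the model, and Section 4 describes the building blocks. Section 7 concludes.

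## 2 Related Work

Kempe et al. [12] introduced the greedy approach to influence maximization. Bharathi et al. [2] extended it to progressive competition, where the last mover has a submodular objective. Borodin et al. [4] proved NP-hardness of approximation for competitive threshold models. In all these progressive models the spread of a given seed set can be estimated by short simulations. Even-Dar and Shapira [7] and Golnari et al. [8] treat long horizons in non-progressive models that reduce to linear algebra. Theorem 1 rules out such a polynomial-time reduction for competitive CNP unless P = PSPACE.

With one product, CNP is the contact process, or SIS epidemic [14]. Neuhauser [16] introduced the two-type process on lattices, along with the ancestor lists that we use for identical products. Prakash et al. [17] analyzed its mean-field equations on a shared network and found that the stronger product eliminates the weaker. We study the exact process.

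Shapiro and Delgado-Eckert [19] and Rosenkrantz et al. [18] proved hardness results for epidemic forecasting, mainly in the SIR model. There, the probability of an outcome can still be estimated to small additive error by simulation. In our instances the outcome is almost certain and is still hard to predict.

The closest earlier results concern other update rules. Barrett et al. [1] studied reachability in stochastic systems with more general local rules. Ibsen-Jensen et al. [11] proved PSPACE-completeness of fixation when fitness comes from a game played with neighbors. Chistikov et al. [6] proved PSPACE-completeness of convergence for deterministic, synchronous majority dynamics. We know of no earlier PSPACE-hardness result for the two-type contact process.

Several of our tools are standard. The possible worlds below are Harris's graphical construction [10]. The network follows the recursive evaluation of quantified formulas, whose PSPACE-completeness is due to Stockmeyer and Meyer [20]. The multiplicativity and strict monotonicity in Lemma 2 parallel known facts about the contact process on trees [13, 14]. We prove the versions we need.

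## 3 Competitive CNP Model

### 3.1 Model description

There are two products, $R$ and $B$. Product $X$ has an activation rate $\lambda_X$ and a deactivation rate $\delta_X$. These are positive rational constants and are not part of the input. The strength of $X$ is $\rho_X=\lambda_X/\delta_X$.

A network is a directed graph on $n$ nodes with edge weights $a(u,v)>0$ and node weights $d(v)\ge0$. It is *unweighted* if all weights are 1. Each node is inactive or holds one product. A node $u$ holding $X$ passes it to each inactive out-neighbor $v$ at rate $\lambda_Xa(u,v)$, and becomes inactive at rate $\delta_Xd(u)$. With one product this is the model of [15].

An instance consists of a network, disjoint seed sets for $R$ and $B$, and a horizon $T$ in binary. The *spread* of $X$ is the expected total time that nodes hold $X$ during $[0,T]$. Approximating a quantity $y$ within a factor $\alpha$ means returning a value in $[y/\alpha,y]$. On an unweighted network both products eventually die out, and the one that lasts longer *wins*.

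### 3.2 Semantics of the propagation

For each product $X$, place Poisson *$X$-arrows* on every edge and Poisson *$X$-marks* on every node, independently and at the rates above. An $X$-arrow passes $X$ from its tail to its head if the tail holds $X$ and the head is inactive. An $X$-mark deactivates a node that holds $X$. The arrows and marks form a possible world.

An *$X$-path* moves forward in time, may jump along $X$-arrows, and meets no $X$-mark. We use two facts about paths.

1. If a node holds $X$ at some time, tracing its activations backward gives an $X$-path from a seed at time 0. We call this path a *lineage*.
2. An $X$-path that starts at a node holding $X$, and never meets the other product, holds $X$ throughout.

## 4 Cliques and Wires

The rates are fixed, so every time scale must come from the graph. Cliques provide long lifetimes and directed paths provide long delays. This section concerns one product with rates $\lambda,\delta$ and strength $\rho<1$. All components have at most $n$ nodes, all cliques are sufficiently large, and
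$$s=n^3 .$$
Implicit constants depend only on the rates. The three lemmas are proved in the appendix.

**Cliques.** A clique has edges in both directions between all its nodes. It is *full* if all its nodes are active and *empty* if none is. Put $H_k=\rho^{k-1}(k-1)!$.

**Lemma 1.** *Fix a constant $D\ge0$ and consider an isolated clique of size $k$.*

*(a) From any nonempty state, it becomes full within time $s$ with probability at least $1/4$.*

*(b) From the full state, the probability that at most $D$ nodes are active at some time in $[0,t]$ is at most $\delta k^{D+1}t/H_k$.*

*(c) With probability at least $1/(4H_k)$, no path inside the clique spans a given interval of length $s$.*

A clique *of lifetime $h$* for the product is one of the least size $k$ with $H_k\ge h$. Then $k=O(\log h)$ and $h\le H_k\le kh$.

**Directed paths.** On the graph $v_0\to v_1\to\cdots$, start with only $v_0$ active. Let $u(L)$ be the probability that $v_L$ is ever activated. It depends only on $L$ and $\rho$. We write $u_R$ and $u_B$ for the two products.

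**Lemma 2.** *(a) We have $u(L+1)\le\rho\,u(L)$, and for $0\le j\le L$,*
$$u(j)\,u(L-j)\le u(L)\le \frac{u(j)\,u(L-j)}{1-\rho}.$$

*(b) The value $u(L)$ can be computed within a factor 2 in deterministic time polynomial in $L$.*

*(c) If $\rho_B<\rho_R<1$, there is $\eta>0$ such that $u_B(L)\le e^{-\eta L}u_R(L)$ for all $L$.*

**Wires.** A *wire of length $L$* from a clique $P$ to a clique $P'$ has new nodes $v_0,\dots,v_{L-1}$. Every node of $P$ has an edge to $v_0$. There are also edges $v_0\to v_1\to\dots\to v_L$, where $v_L$ is one node of $P'$. The wire has *delay $\ell$* if $u(L)=\Theta(1/\ell)$. By Lemma 2(a,b), given $\ell$ we can find such a length $L=O(\log\ell)$ in time polynomial in $\log\ell$.

**Lemma 3.** *Consider a wire of length $L$ from $P$ to $P'$.*

*(a) The probability that a path stays in $\{v_0,\dots,v_{L-1}\}$ throughout a given interval of length $s/2$ is $2^{-\Omega(s)}$.*

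*(b) For $j<L$, the probability that a path leads along the wire from $v_j$ to $v_L$ within a given interval of length $t$ is $O(t\,u(L-j))$.*

*(c) Fix a node $v\in P$ and a time $t$. With probability $\Omega(u(L))$, there is a time in $[t,t+3s]$ at which all nodes of $P'$ are reached from $(v,t)$ by paths within $P$, the wire and $P'$.*

## 5 Spread Estimation

**Theorem 1.** *Fix products with $\rho_B<\rho_R<1$, and fix $\varepsilon\in(0,1)$. A quantified Boolean formula $\Phi$ can be mapped in polynomial time to an unweighted directed instance on $n$ nodes such that, with probability at least $1-2^{-n^{1-\varepsilon}}$:*

*(i) if $\Phi$ is true, then at time $T$ some node holds $R$ and no node holds $B$;*

*(ii) if $\Phi$ is false, then $R$ dies out before time $2^{-n^{1-\varepsilon}}T$, and $B$ wins.*

*Consequently, on unweighted directed networks, deciding whether $R$ wins with probability greater than $1/2$ is PSPACE-complete. Approximating the spread of $R$ within a factor $2^{n^{1-\varepsilon}}$ is PSPACE-hard.*

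For arbitrary strengths $\rho_B<\rho_R$, giving every edge the same rational weight $a<1/\rho_R$ reduces to this case.

### 5.1 Construction

Let $\Phi=Q_1x_1\cdots Q_mx_m\,\varphi$, where $\varphi$ is a conjunction of $M\ge1$ clauses. Let $N$ be a sufficiently large upper bound on the length of $\Phi$.

**Registers and gates.** *Registers* are cliques, arranged in levels $1,\dots,m+1$. Level $i\le m$ has registers $\mathrm{in}_i$ and $\mathrm{out}_i$, and also $\mathrm{mid}_i$ if $Q_i=\forall$. Level $m+1$ has registers $y_0,\dots,y_M$. We write $\mathrm{in}_{m+1}=y_0$ and $\mathrm{out}_{m+1}=y_M$.

A *gate* is a wire between two registers. It carries a label $(i,b)$, which stands for the assignment $x_i=b$. The gates are as follows.

- If $Q_i=\exists$, then for each $b\in\{0,1\}$ there are gates $\mathrm{in}_i\to\mathrm{in}_{i+1}$ and $\mathrm{out}_{i+1}\to\mathrm{out}_i$ labeled $(i,b)$.
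- If $Q_i=\forall$, there are gates $\mathrm{in}_i\to\mathrm{in}_{i+1}$ and $\mathrm{out}_{i+1}\to\mathrm{mid}_i$ labeled $(i,0)$. There are also gates $\mathrm{mid}_i\to\mathrm{in}_{i+1}$ and $\mathrm{out}_{i+1}\to\mathrm{out}_i$ labeled $(i,1)$.
- If $x_i=b$ satisfies clause $j$, there is a gate $y_{j-1}\to y_j$ labeled $(i,b)$.

**Switches.** For each label there is a clique called its *switch*. It is fed by a wire from a private clique called its *source*. Every gate has length $L$, and every node of its switch has an edge to each of its nodes $v_1,\dots,v_F$. The lengths $F<L$ are set below. A switch is *weak* when at most $D$ of its nodes are active.

**Example.** Let $\Phi=\forall x_1\exists x_2\,(x_1\vee x_2)\wedge(\bar x_1\vee\bar x_2)$. Product $R$ waits in $\mathrm{in}_1$ until switch $(1,0)$ empties, and then moves to $\mathrm{in}_2$. While that switch stays empty, the much faster switch $(2,1)$ also empties. Now $R$ passes both clauses and returns through $\mathrm{out}_2$ to $\mathrm{mid}_1$. Much later it makes a second trip, using $(1,1)$ and $(2,0)$, and reaches $\mathrm{out}_1$.

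**Parameters.** Choose integer constants $C\ge2$ and then $D$ such that
$$e^{-\eta(C-1)}\le\frac{u_R(1)}2,\qquad \theta:=\frac{\lambda_R\,(2+\delta_B/\delta_R)}{D\,\lambda_B}\le\frac{u_R(1)^C}{2}.\tag{1}$$
Put
$$Z=N^{\lceil 3/\varepsilon\rceil},\quad S=2^Z,\quad W=S^{5m+5},\quad F=Z\bigl(9+m(5m+6)\bigr),\quad L=CF .$$
Use Lemma 2(b) to compute an integer $\tau=\Theta(1/u_R(L))$. The time scales are
$$t_{m+1}=S^2\tau,\qquad t_i=SW\,t_{i+1},\qquad \Delta_i=S^3t_i,\qquad T=S^3\Delta_1 .$$
The choice of $F$ gives
$$T/\tau=2^F/S.\tag{2}$$
The remaining sizes are given in the following table.

| Component | Product | Lifetime or delay |
|---|---|---|
| register of level $i$, other than $\mathrm{out}_1$ | $R$ | $St_i$ |
| register $\mathrm{out}_1$ | $R$ | $ST$ |
| switch $(i,b)$ | $B$ | $Wt_{i+1}$ |
| wire feeding switch $(i,b)$ | $B$ | $St_{i+1}$ |
| source | $B$ | $S\Delta_1$ |

The seeds of $R$ are the nodes of $\mathrm{in}_1$. The seeds of $B$ are the nodes of all sources and switches.

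There are $O(N)$ components, each with $O(L)$ nodes. Hence the construction takes polynomial time, $L\le n=O(N^3Z)$, and $T=2^{O(n)}$. For large $N$ we have $n^{1-\varepsilon}\le Z/2$.

No edge leads from a register or gate to a source, a feeding wire or a switch. So each switch evolves together with its source and feeding wire, independently of the other switches. Its evolution depends only on $B$-arrows and $B$-marks.

### 5.2 Behavior of the components

We write $\mathrm{poly}$ for a polynomial in $n$ that depends only on the rates. Note that $S$ grows faster than every such polynomial. An event is *likely* if it fails with probability at most $\mathrm{poly}/S$.

We use Lemma 3(c) in the following form. Suppose the other product is known to be absent from $P$, $P'$ and a wire of delay $\ell$ between them during a fixed interval of length $\Omega(S\ell)$. Then
$$\Pr[\,P\text{ is nonempty throughout the interval and }P'\text{ is never full in it}\,]\le e^{-S/\mathrm{poly}}.\tag{3}$$
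To see this, cut the interval into pieces of length $3s$. At the start of each piece, apply the lemma to an active node of $P$.

**Lemma 4 (bounded stays).** *The following is likely during $[0,T]$. No path of either product stays in a wire for time $s$. No $X$-path stays for time $Sh$ in a clique that the table gives lifetime $h$ for $X$.*

*Proof.* A stay of length $s$ contains an interval of the grid with spacing $s/2$, to which Lemma 3(a) applies. A stay of length $Sh$ contains at least $Sh/(2s)$ consecutive intervals of the grid with spacing $s$. By Lemma 1(c), each of these independently stops all paths inside the clique with probability at least $1/(4nh)$. All of them fail to do so with probability $e^{-S/\mathrm{poly}}$. Take a union bound over the components and the $2^{O(n)}$ grid points. ∎

**Lemma 5 (filtering).** *It is likely that during $[0,T]$ no $B$-path leads along a gate from $v_F$ to $v_L$. In that case $B$ enters no register during $[0,T]$.*

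*Proof.* By Lemma 2 and (1),
$$u_B(L-F)\le e^{-\eta(C-1)F}\,\frac{u_R(L)}{u_R(1)^F}\le2^{-F}u_R(L).$$
By Lemma 3(b) and (2), the probability for one gate is $O(2^{-F}T/\tau)=O(1/S)$. The first $B$-lineage to enter a register would have to come from a switch and then traverse such a segment. ∎

A *passage* of a lineage through a gate runs from its arrival at $v_0$ to its arrival at $v_L$.

**Lemma 6 (blocking).** *It is likely that every passage of an $R$-lineage through a gate during $[0,T]$ contains a time at which the gate's switch is weak.*

*Proof.* Fix a gate. A *spell* is a maximal interval during which a node holds $R$. Call a spell at $v_0$ *counted* if it starts in $[0,T]$. For $1\le j\le F$, call a spell at $v_j$ counted if it is started from a counted spell at $v_{j-1}$ while the switch is not weak. A passage that violates the lemma produces a counted spell at $v_F$.

Consider a counted spell at $v_{j-1}$, and condition on the history up to its start. It lasts until the next $R$-mark at that node, so its mean length is $1/\delta_R$. The number of activations of $v_j$ during the spell is at most one more than the number of marks at $v_j$. Its mean is therefore at most $2+\delta_B/\delta_R$.

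Let $Y$ be the time within the spell during which $v_j$ is inactive and the switch is not weak. At such times $B$ activates $v_j$ at rate at least $D\lambda_B$. Thus $D\lambda_B\,\mathrm E[Y]\le2+\delta_B/\delta_R$. The spell therefore starts $\lambda_R\,\mathrm E[Y]\le\theta$ counted spells at $v_j$ on average.

The expected number of counted spells at $v_0$ is at most $1+\delta_RT$. By (1) and Lemma 2(a), $\theta^F\le2^{-F}u_R(L)$. By (2), the expected number of counted spells at $v_F$ is $O(T\theta^F)=O(1/S)$. Sum over the gates. ∎

**Lemma 7 (switches).** *Consider a switch $(i,b)$.*

*(a) It is likely that every interval of length $t_i/2$ in $[0,T]$ contains an interval of length $3t_{i+1}$ on which the switch is empty.*

*(b) Let $I\subseteq[0,\Delta_1]$ be a fixed interval of length at most $2\Delta_{i+1}$. The probability that the source is nonempty throughout $[0,\Delta_1]$ and the switch is weak at some time in $I$ is at most $\mathrm{poly}\cdot S^3/W$.*

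*Proof.* Write $t=t_{i+1}$.

(a) Divide time into blocks of length $9t$. Call a block *good* if both of the following hold:

- no $B$-path traverses the whole feeding wire within the block;
- the middle third of the block contains an interval of length $s$ that no $B$-path inside the switch spans.

The first condition has probability $1-O(1/S)$ by Lemma 3(b). By Lemma 1(c), the second has probability at least
$$1-\Bigl(1-\frac1{4nWt}\Bigr)^{\lfloor3t/s\rfloor}\ge\frac1{\mathrm{poly}\cdot W}.$$
The two conditions involve different arrows and marks, and different blocks are independent. An interval of length $t_i/2$ contains at least $SW/20$ consecutive blocks. The probability that none of them is good is $e^{-S/\mathrm{poly}}$. By a union bound, it is likely that every such interval contains a good block.

Suppose a node of the switch is active in the last third of a good block. Its lineage entered the switch after the middle third began. On the event of Lemma 4, it entered the feeding wire less than $s$ earlier. It therefore traversed the wire within the block, a contradiction. So the switch is empty on the last third.

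(b) Let $r$ be the left end of $I$. If $r<S^2t$, start at time 0, when the switch is full. Otherwise start at the first time in $[r-S^2t,r]$ at which it is full. By (3), the probability that the source survives and no such time exists is at most $e^{-S/\mathrm{poly}}\le1/W$. The interval $I$ ends within $3S^3t$ of the starting time. Lemma 1(b), with lifetime $Wt$, gives the bound. ∎

We now define the coincidence that would let $R$ use both values of a variable at once. A *clash at level $i$* occurs at time $t$ if:

- each of the switches $(i,0)$ and $(i,1)$ is weak at some time in $[t-\Delta_{i+1},t]$; and
- for every $j<i$, one of the switches $(j,0)$ and $(j,1)$ is weak at some time in $[t-\Delta_{j+1},t]$.

**Lemma 8 (no clashes).** *It is likely that all sources are nonempty throughout $[0,\Delta_1]$ and that no clash occurs in $[0,\Delta_1]$.*

*Proof.* The statement about sources follows from Lemma 1(b). Fix $i$ and divide $[0,\Delta_1]$ into $(SW)^i$ intervals of length $\Delta_{i+1}$. A clash in a given interval involves $i+1$ distinct switches, which can be chosen in $2^{i-1}$ ways. Each chosen switch $(j,b)$ must be weak at some time in a fixed interval of length at most $2\Delta_{j+1}$.

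Apply Lemma 7(b), the independence of the switches, and $2\cdot\mathrm{poly}\le S$. The probability that all sources survive and a clash occurs at level $i$ is at most
$$(SW)^i\Bigl(\frac{S^4}{W}\Bigr)^{i+1}=\frac{S^{5i+4}}{W}\le\frac1S .$$
Sum over $i\le m$. ∎

### 5.3 Proof of Theorem 1

Write $\Phi(b_1,\dots,b_{i-1})$ for the formula obtained by removing the first $i-1$ quantifiers and setting $x_j=b_j$ for $j<i$.

**False formulas.** Assume the events of Lemmas 4, 6 and 8. Suppose some node holds $R$ at time $\Delta_1$. We show that $\Phi$ is true.

Follow the lineage of that node forward from $\mathrm{in}_1$, and maintain a stack of bits. When the lineage goes from level $i$ to level $i+1$ through a gate labeled $(i,b)$, push $b_i=b$. When it returns from level $i+1$ to level $i$, pop $b_i$. In level $i$ the stack is thus $(b_1,\dots,b_{i-1})$. Call a passage through a return gate or a clause gate *improper* if its label $(i,b)$ has $b\ne b_i$.

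A *visit* to level $i\ge2$ runs from entering $\mathrm{in}_i$ to leaving $\mathrm{out}_i$. The visit to level 1 runs from time 0 to entering $\mathrm{out}_1$.

Until the first improper passage, a visit to level $i\le m$ contains at most three stays in registers of that level, four passages between levels $i$ and $i+1$, and two visits to level $i+1$. A visit to level $m+1$ contains at most $M+1$ stays and $M$ passages. By Lemma 4, each of these stays in level $i$ lasts less than $S^2t_i$, and each passage lasts less than $s$. We have
$$(M+1)(S^2t_{m+1}+s)<\Delta_{m+1}/2,\qquad 3S^2t_i+4s+\Delta_{i+1}<\Delta_i/2 .$$
By downward induction on $i$, the part of any visit to level $i$ that precedes the first improper passage lasts less than $\Delta_i/2$.

Suppose there is an improper passage, and let the first one have label $(i,b)$. By Lemma 6 it contains a time $t$ at which switch $(i,b)$ is weak. For each $j\le i$, the passage that pushed the current bit $b_j$ began at most $\Delta_{j+1}/2+2s\le\Delta_{j+1}$ before $t$. Switch $(j,b_j)$ was weak at some time during that passage. Since $b\ne b_i$, this is a clash at level $i$, contrary to Lemma 8.

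So no passage is improper. The lineage lasts longer than $\Delta_1/2+s$, so it must reach $\mathrm{out}_1$.

Finally, a completed visit to level $i$ with stack $(b_1,\dots,b_{i-1})$ implies that $\Phi(b_1,\dots,b_{i-1})$ is true. This follows by downward induction. At level $m+1$, the gates used give a satisfied literal in every clause. At an existential level, the visit contains a completed visit to level $i+1$ for some value of $b_i$. At a universal level, it contains one for $b_i=0$ and one for $b_i=1$. Hence $\Phi$ is true.

If $\Phi$ is false, it is therefore likely that $R$ has died out by time $\Delta_1=T/S^3$, while the sources still hold $B$. This proves (ii).

**True formulas.** Condition on all $B$-arrows and $B$-marks. Assume that they satisfy Lemma 5, Lemma 7(a), and the statements about $B$ in Lemma 4. The $R$-arrows and $R$-marks keep their original law.

A $B$-lineage visits at most a source, a feeding wire, a switch and a gate. It therefore ends before time $S^2\Delta_1+SWt_2+2s<T/2$. It remains to show that $R$ survives until $T$.

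An *itinerary* is a sequence of gates, each starting at the register where the previous one ends. Each gate has a time slot of length $S\tau$ during which its switch is empty. The slots occur in order and do not overlap. We also require that if consecutive gates meet at a register of level $j$, then their two slots lie in one interval of length $3t_j$.

We claim the following. Let $\Phi(b_1,\dots,b_{i-1})$ be true, and let the switches $(j,b_j)$, $j<i$, be empty on an interval $J\subseteq[0,T]$ of length $t_i$. Then $J$ contains an itinerary from $\mathrm{in}_i$ to $\mathrm{out}_i$ with at most $2^{m+1-i}(M+4)-4$ gates.

For $i=m+1$, choose a satisfied literal in each clause and use $M$ consecutive slots. For $i\le m$, suppose that $\Phi(b_1,\dots,b_{i-1},b)$ is true. By Lemma 7(a), each half of $J$ contains an interval of length $3t_{i+1}$ on which switch $(i,b)$ is empty. Use its first third for the gate into $\mathrm{in}_{i+1}$ labeled $(i,b)$. Use its middle third for the inductive itinerary, and its last third for the return gate labeled $(i,b)$. If $Q_i=\exists$, do this once for a suitable $b$. If $Q_i=\forall$, do it for $b=0$ in the first half of $J$ and for $b=1$ in the second half. This proves the claim.

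Apply the claim with $i=1$ and $J=[t_1,2t_1]$. Under our conditioning the resulting itinerary is deterministic. We show that $R$ follows it.

The registers are free of $B$. By Lemma 1(b), it is likely that $\mathrm{in}_1$ is nonempty until time $2t_1$, which covers the first slot. Now consider any slot. The switch is empty, so by Lemma 4 the gate is free of $B$ after the first $s$ time units. By (3), except with probability $e^{-S/\mathrm{poly}}$, if the starting register is nonempty throughout the slot then the next register is full at some time in the slot.

Let that register have level $j$, and apply Lemma 1(b) at the first such time. Except with probability $\mathrm{poly}/S$, the register stays nonempty for a further time $3t_j$, which covers the next slot. The last register, $\mathrm{out}_1$, has lifetime $ST$. With the same error bound it stays nonempty until $T$.

The total failure probability is at most $2^m\,\mathrm{poly}/S\le2^{-Z/2}\le2^{-n^{1-\varepsilon}}$. This proves (i).

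**Consequences.** Deciding $\Phi$ is PSPACE-complete [20], so predicting the winner is PSPACE-hard. The spread of $R$ is at least $T/2$ in case (i) and at most $2nT\,2^{-n^{1-\varepsilon}}$ in case (ii). Running the construction with $\varepsilon/2$ gives the stated hardness of approximation.

For membership, the process is a Markov chain on $3^n$ states, and each transition rate is computable in polynomial time. The winning probability solves a nonsingular linear system of exponential size. Such systems can be solved in space polylogarithmic in their size [3, 5], and hence in space polynomial in $n$. ∎

## 6 Influence Maximization

We now fix the seeds of $B$ and let $R$ choose seeds among the remaining nodes to maximize its spread. The problem is already hard for a budget of one seed.

### 6.1 Products of different strength

**Theorem 2.** *Fix products with $\rho_B<\rho_R<1$, and fix $\varepsilon\in(0,1)$. On unweighted directed networks with $T$ in binary, it is PSPACE-hard to find one seed for $R$ whose spread is within a factor $n^{1-\varepsilon}$ of the best single seed.*

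*Proof.* Write both $\Phi$ and its negation in the form used in Section 5. Pad them to the same $m$ and $N$, so that the two constructions have the same horizon $T$. Let $n_0$ be the larger of their sizes, and put $K=n_0^{\lceil2/\varepsilon\rceil}$.

For each of the two formulas, take $K$ disjoint copies of its network with their $B$-seeds. Add a *root* with an edge to one node of $\mathrm{in}_1$ in each of these copies. The whole network has $n\le2Kn_0+2$ nodes. There are three kinds of seed.

*The root of the true formula.* In any one copy, Lemma 1(a) shows that $\mathrm{in}_1$ becomes full by time $s+1$ with probability $\Omega(1)$. The proof of Theorem 1(i) then applies from that time. The spread is $\Omega(KT)$.

*The root of the false formula.* The root deactivates by time $s$, except with probability $e^{-\delta_Rs}$. This delays the start of a lineage by at most $s$. Since $\Delta_1/2+2s<\Delta_1$, the proof of Theorem 1(ii) applies to each copy. The spread is at most $O(1)+Kn_0T\cdot\mathrm{poly}/S\le T$.

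*Any other node.* It can reach only its own copy, so its spread is at most $n_0T$.

Since $n^{1-\varepsilon}=o(K/n_0)$, an algorithm with the stated guarantee must return the root of the true formula. This decides $\Phi$. ∎

### 6.2 Identical products

**Monotonicity and submodularity.** If the two products have the same rates, they can share their arrows and marks. Following Neuhauser [16], give each node a list, initially containing only that node. A mark empties the list. An arrow from $u$ to $v$ appends the list of $u$ to the list of $v$. By induction, a node holds the product of the first seed on its list, and is inactive if there is none.

So a node holds $R$ exactly when the $R$-seeds meet the part of its list before the first $B$-seed. This is a coverage condition, and the spread of $R$ is therefore monotone and submodular. Given the values of the spread, the greedy algorithm achieves a $(1-1/e)$-approximation [12]. The next theorem shows that this does not yield an efficient algorithm for long horizons.

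**Theorem 3.** *Fix any two products, possibly identical, and fix $\varepsilon\in(0,1/2)$. Consider directed networks with weights and $T$ in binary. It is NP-hard to approximate the spread of $R$ within a factor $n^{1-\varepsilon}$. It is also NP-hard to find one seed for $R$ within a factor $n^{1/2-\varepsilon}$ of the best.*

*Proof.* We reduce from Vertex Cover. Let the graph have vertex set $U$ and $M\ge1$ edges. Let $\kappa\le|U|$ be the allowed size of the cover, and put $N=|U|+M$. Set
$$p=2^{-2N^3},\qquad T=p^{-\kappa-3/2},\qquad K=N^{2\lceil1/\varepsilon\rceil}.$$

**Network.** A root $y_0$ has node weight 0, so it never deactivates. For each $j\le M$ there is a *relay* $y_j$. For each endpoint $u$ of edge $j$ there is a relay $g_{j,u}$, with edges $y_{j-1}\to g_{j,u}\to y_j$.

Add a node $z$ and nodes $x_u$ for $u\in U$, all of node weight $p$. Add edges $y_M\to z$ and $z\to x_u$, and edges $x_u\to g_{j,u}$ of weight $T/p$. These nodes and edges form the *core*. Finally, $z$ has edges to $K$ *followers*. All other weights are 1. The root is the seed of $R$, and every other node is a seed of $B$.

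**Three preliminary facts.** For a suitable $\ell=N^{O(N)}$, the following hold during $[0,T]$ with probability $1-O(Np)$.

(F1) Every relay has an $R$-mark in every interval of length $\ell$.

(F2) If $z$ or some $x_u$ is inactive at time $t$, then it has a mark in $[t-\ell,t]$.

(F3) Product $R$ never enters $g_{j,u}$ while $x_u$ holds $B$.

Fact (F1) is a union bound, since $\log T=O(N^4)$.

For (F2), fix a route of weight-one edges from $y_0$ to the node in question. Split a unit interval into one part for each edge of the route. With probability $N^{-O(N)}$, the route has no marks and each edge carries arrows of both products in its part. The node is then active at the end of the interval. By a union bound, every interval of length $\ell$ contains such a unit interval. Since the node is also active at time 0, (F2) follows.

For (F3), while $x_u$ holds $B$ and $g_{j,u}$ is inactive, $B$ enters at a rate $\Omega(T/p)$ times that of $R$. The relay is activated $O(T)$ times in expectation, so the expected number of violations at it is $O(p)$.

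**No small cover.** Assume (F1)–(F3), and suppose $z$ first holds $R$ at a time $t\le T$. No $x_u$ holds $R$ before $t$. By (F1), the lineage left $y_0$ after time $t-2M\ell$. By (F3), it entered one relay $g_{j,u}$ for each edge $j$ while $x_u$ was inactive. These vertices $u$ form a cover, so there are at least $\kappa+1$ of them.

By (F2), $z$ and $\kappa+1$ of the nodes $x_u$ have marks within one interval of length $(2M+1)\ell$. The probability of this is at most
$$T\cdot2^N\cdot\bigl(O(M\ell p)\bigr)^{\kappa+2}=p^{1/2-o(1)}.$$
If $z$ never holds $R$, then $R$ is confined to the root and the relays. So its spread is $O(NT)$.

**A small cover.** Fix a cover of size at most $\kappa$, and a route from $y_0$ to $z$ whose relays $g_{j,u}$ have $u$ in the cover. From any state, ask for the following events during one unit of time.

- In the first third, each active node among $z$ and the nodes $x_u$ of the cover has a mark of its product.
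- In the second third, each relay on the route has marks of both products.
- In the last third, the route has no marks and carries $R$-arrows in order.
- No other arrows occur on the weight-one edges of the core.

These events have probability at least $p^{\kappa+1}N^{-O(N)}$, and they leave $z$ holding $R$.

Once $z$ holds $R$, the following has probability $2^{-O(N)}$. The node $z$ has no $R$-mark during the next $1/p+1$ time units. Every $x_u$ has a $B$-mark during the first $1/p$ of them. In the last unit, every relay has a $B$-mark and no weight-one edge of the core has a $B$-arrow. This removes $B$ from the core for good.

The expected time until $B$ leaves the core is therefore at most $p^{-\kappa-1}N^{O(N)}=o(T)$. Fix $t\in[T/2+1,T]$. By (F2) and $\ell p=o(1)$, the node $z$ holds $R$ throughout $[t-1,t]$ with probability $1-o(1)$. Each follower then holds $R$ at time $t$ with probability $\Omega(1)$. The spread is $\Omega(KT)$.

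**The gaps.** We have $n=K+O(N)$, and the gap $\Omega(K/N)$ exceeds $n^{1-\varepsilon}$ for large $N$.

For seed selection, add a decoy of node weight 0 with $\sqrt K$ followers of its own, all seeded by $B$. Seeding the decoy gives spread $\Theta(\sqrt K\,T)$. The only available seeds are $y_0$ and the decoy. The better one is $y_0$ exactly when a small cover exists. In both cases it is better by a factor $\Omega(\sqrt K/N)$, which exceeds $n^{1/2-\varepsilon}$. ∎

## 7 Conclusions

We studied the competitive version of the CNP model of [15]. For any two fixed products of different strengths below one, the process can evaluate quantified Boolean formulas on unweighted directed networks. Unless P = PSPACE, no algorithm polynomial in $n$ and $\log T$ can predict the winner, approximate the stronger product's spread, or choose a good seed for it. For identical products on weighted directed networks, estimation and seed selection remain NP-hard, although the objective is submodular.

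These are worst-case results and they use exponentially long horizons. They do not affect simulation over short horizons, and they do not address the model with one product. We leave open whether predicting the winner is PSPACE-hard on undirected networks, and whether it is PSPACE-hard for products of equal strength.

## Appendix

**Proof of Lemma 1.** The number $x$ of active nodes increases at rate $\lambda x(k-x)$ and decreases at rate $\delta x$. For $0\le x<k$ put
$$g_x=\prod_{y=1}^{x}\frac1{\rho(k-y)}=\frac{H_{k-x}}{H_k}.$$
Then $g_0=1$, $g_D\ge k^{-D}$ and $g_{k-1}=1/H_k$. Also $\sum_{x<k}g_x\le2$ for large $k$. The hitting formulas for birth and death chains give
$$\Pr\nolimits_1[\text{hit }k\text{ before }0]=\frac{g_0}{\sum_{x<k}g_x}\ge\frac12,\qquad \Pr\nolimits_{k-1}[\text{hit }y\text{ before }k]=\frac{g_{k-1}}{\sum_{x=y}^{k-1}g_x}.$$
The second probability is at most $k^D/H_k$ for $y=D$, and at least $1/(2H_k)$ for $y=0$.

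From a state $0<x<k$, the next jump is upward with probability at least $2/3$ if $k-x\ge2/\rho$. It is upward with probability at least $\rho/(1+\rho)$ otherwise. So the chain hits $\{0,k\}$ within $O(k)$ jumps with probability $\Omega(1)$. Every jump has rate at least $\delta$. The hitting time therefore exceeds $s/2$ with probability $2^{-\Omega(s/k)}=2^{-\Omega(n^2)}$. This proves (a).

For (b), the expected number of jumps out of state $k$ during $[0,t]$ is at most $\delta kt$. After each of them, the chain reaches $D$ before returning to $k$ with probability at most $k^D/H_k$.

For (c), no path spans the interval exactly when the clique, started full, is empty at its end. This has probability at least $1/(2H_k)-2^{-\Omega(n^2)}$. That is at least $1/(4H_k)$, since $H_k\le n^n$. ∎

**Proof of Lemma 2.** Let $\sigma_j$ be the first time at which $v_j$ is active.

(a) The node $v_0$ emits $\rho$ arrows on average before it deactivates. Each leads on to $v_{L+1}$ with probability $u(L)$. Hence $u(L+1)\le\rho\,u(L)$.

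Restarting from $v_j$ alone at time $\sigma_j$ gives the lower bound on $u(L)$. At time $\sigma_j$ only $v_0,\dots,v_j$ can be active, so
$$u(L)\le u(j)\sum_{i=0}^{j}u(L-j+i)\le\frac{u(j)\,u(L-j)}{1-\rho}.$$

(b) Choose $q=O(\log 2L)$ with $L\rho^q\le1/2$. Define a truncated process as follows: whenever a node $v_j$ with $j\ge q$ is activated for the first time, delete $v_{j-q}$ permanently. Its state is the largest index reached, together with the states of the last $q$ nodes. There are at most $(L+1)2^q$ states. So the probability $u'$ that it reaches $v_L$ can be computed exactly in polynomial time by solving a linear system. Clearly $u'\le u(L)$.

Suppose the full process reaches $v_L$ and the truncated one does not. The deleted nodes form an initial segment. So, for some $j<L$, a successful path is at $v_{j-q}$ when that node is deleted. The deletion occurs with probability at most $u(j)$. From that stopping time, a path continues to $v_L$ with probability $u(L-j+q)$. By (a),
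$$u(L)-u'\le\sum_{j<L}u(j)\,\rho^q\,u(L-j)\le L\rho^q\,u(L)\le u(L)/2 .$$

(c) Call an arrow *pivotal* if $v_L$ is reached, but would not be reached without that arrow. Let $\Pi\le L$ be the number of pivotal arrows. Deleting each arrow independently with probability $\xi$ replaces $\rho$ by $(1-\xi)\rho$, and destroys success whenever a pivotal arrow is deleted. The function $u(L)$ is rational in $\rho$. Letting $\xi\to0$ gives
$$\rho\,\frac{\partial u(L)}{\partial\rho}\ge\mathrm E[\Pi].$$

Fix $1\le j\le L$ and condition on $\sigma_j<\infty$. Consider two events after that time. The first is that no path from $v_0,\dots,v_{j-1}$ at time $\sigma_j$ later enters $v_j$. By (a) and the Harris–FKG inequality [14], it has probability at least $c(\rho)=\prod_{i\ge1}(1-\rho^i)>0$. The second is that a path leads from $(v_j,\sigma_j)$ to $v_L$. It has probability $u(L-j)$.

The two events involve different arrows and marks, so they are independent. Together they make the arrow at time $\sigma_j$ pivotal. Hence
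$$\mathrm E[\Pi]\ge c(\rho)\sum_{j=1}^Lu(j)\,u(L-j)\ge c(\rho)(1-\rho)\,L\,u(L).$$
Integrating from $\rho_B$ to $\rho_R$ proves (c), with $\eta=c(\rho_R)(1-\rho_R)\ln(\rho_R/\rho_B)$. ∎

**Proof of Lemma 3.** (a) From a given node, the expected number of paths that stay in the wire for time $t$ is at most
$$\sum_{j\ge0}e^{-\delta t}\frac{(\lambda t)^j}{j!}=e^{-(\delta-\lambda)t}.$$
Take $t=s/2$ and sum over at most $n$ starting nodes.

(b) Such a path uses an arrow from $v_j$ to $v_{j+1}$ within the interval, and then continues to $v_L$. The expected number of arrows that have such a continuation is $\lambda t\,u(L-j-1)\le\lambda t\,u(L-j)/u(1)$.

(c) With probability $\Omega(1)$, a path from $(v,t)$ reaches $v_0$ within time 1. By (a), it continues to $v_L$ within time $s$ with probability at least $u(L)-2^{-\Omega(s)}$. This is at least $u(L)/2$, because $u(L)\ge u(1)^n$. By Lemma 1(a), paths from there fill $P'$ within a further time $s$ with probability at least $1/4$. Multiply these bounds using the strong Markov property. ∎

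## References

[1] C. Barrett, H. B. Hunt III, M. V. Marathe, S. S. Ravi, D. J. Rosenkrantz, R. E. Stearns, and M. Thakur. Computational aspects of analyzing social network dynamics. In *IJCAI*, 2007.

[2] S. Bharathi, D. Kempe, and M. Salek. Competitive influence maximization in social networks. In *WINE*, 2007.

[3] A. Borodin, S. Cook, and N. Pippenger. Parallel computation for well-endowed rings and space-bounded probabilistic machines. *Information and Control*, 58, 1983.

[4] A. Borodin, Y. Filmus, and J. Oren. Threshold models for competitive influence in social networks. In *WINE*, 2010.

[5] L. Csanky. Fast parallel matrix inversion algorithms. *SIAM J. Comput.*, 5, 1976.

[6] D. Chistikov, G. Lisowski, M. Paterson, and P. Turrini. Convergence of opinion diffusion is PSPACE-complete. In *AAAI*, 2020.

[7] E. Even-Dar and A. Shapira. A note on maximizing the spread of influence in social networks. In *WINE*, 2007.

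[8] G. Golnari, A. Asiaee, A. Banerjee, and Z.-L. Zhang. Revisiting non-progressive influence models: Scalable influence maximization. arXiv:1412.5718, 2014.

[9] T. E. Harris. A correlation inequality for Markov processes in partially ordered state spaces. *Ann. Probab.*, 5, 1977.

[10] T. E. Harris. Additive set-valued Markov processes and graphical methods. *Ann. Probab.*, 6, 1978.

[11] R. Ibsen-Jensen, K. Chatterjee, and M. A. Nowak. Computational complexity of ecological and evolutionary spatial dynamics. *PNAS*, 112, 2015.

[12] D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. In *KDD*, 2003.

[13] S. P. Lalley. Growth profile and invariant measures for the weakly supercritical contact process on a homogeneous tree. *Ann. Probab.*, 27, 1999.

[14] T. M. Liggett. *Stochastic Interacting Systems: Contact, Voter and Exclusion Processes*. Springer, 1999.

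[15] V. Y. Lou, S. Bhagat, L. V. S. Lakshmanan, and S. Vaswani. Modeling non-progressive phenomena for influence propagation. arXiv:1408.6466, 2014.

[16] C. Neuhauser. Ergodic theorems for the multitype contact process. *Probab. Theory Related Fields*, 91, 1992.

[17] B. A. Prakash, A. Beutel, R. Rosenfeld, and C. Faloutsos. Winner takes all: Competing viruses or ideas on fair-play networks. In *WWW*, 2012.

[18] D. J. Rosenkrantz, A. Vullikanti, S. S. Ravi, R. E. Stearns, S. Levin, H. V. Poor, and M. V. Marathe. Fundamental limitations on efficiently forecasting certain epidemic measures in network models. *PNAS*, 119, 2022.

[19] M. Shapiro and E. Delgado-Eckert. Finding an individual's probability of infection in an SIR network is NP-hard. arXiv:1001.0595, 2010.

[20] L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. In *STOC*, 1973.
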